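# Fixed-charge transportation on paths and even cycles: subquadratic LP formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest known exact linear programming formulations of the fixed-charge transportation problem on a path with $n$ edges have worst-case size $O(n^2)$. We show that quadratic size is never needed, even if edges have their own capacities and the path is closed into an even cycle.

For integer capacities at most $U$, we give an extended formulation of the convex hull with $O(n\log^2 n\log 2U)$ variables, constraints and nonzero coefficients. For arbitrary real capacities, we give one with $O(n^{3/2})$ inequalities. On paths, the same construction yields an optimization algorithm using $O(n\log n)$ arithmetic operations. We finally show that near-linear size can be lost at the first branching: some trees with three leaves and polynomially bounded integer capacities require $\Omega(n^{3/2})$ inequalities.

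**Keywords:** mixed-integer programming, fixed-charge transportation, convex hull, extended formulation, extension complexity.

## 1 Introduction

In the fixed-charge transportation problem (FCT), goods are shipped along the edges of a bipartite graph of depots and clients. Each node can handle a limited quantity, each unit shipped earns a profit, and each edge in use costs a fixed amount. We study the connected bipartite graphs of maximum degree two, that is, paths and even cycles.

Let $n$ be even. Number the nodes of a cycle $0,\dots,n-1$ and its edges $1,\dots,n$, so that node $k$ lies between edges $k$ and $k+1$. Edge $0$ is a second name for edge $n$. With node capacities $a_k$ and edge capacities $b_i$, the problem reads

$$\max\ \sum_{i=1}^n (p_ix_i-f_iy_i), \tag{1}$$

$$x_k+x_{k+1}\le a_k,\qquad k\in[0,n-1], \tag{2}$$

$$0\le x_i\le b_iy_i,\quad y_i\in\{0,1\},\qquad i\in[1,n]. \tag{3}$$

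Let $X$ be the set defined by (2)–(3). All capacities are nonnegative, and we may assume that $b_i$ does not exceed the capacity of either end of edge $i$. A path is the case $b_n=0$, after appending an edge of capacity zero if the parity requires it.

Van Vyve [VV10, VV13] studied paths with $b_i=\min(a_{i-1},a_i)$. He described $\operatorname{conv}(X)$ by the path-modular inequalities, gave an $O(n^3)$ algorithm and extended formulations of size $O(n^2)$, and proposed cycles and edge capacities for further study. His formulations specialize the approach of Conforti et al. [CDSEW09]. Each flow takes $O(n)$ values at extreme points, and a variable is introduced for every edge and every such value. Dynamic programming over the same pairs takes $O(n^2)$ time. For trees, Angulo and Van Vyve [AV17] give formulations of pseudo-polynomial size.

In the experiments of [VV10], the formulation grew only linearly on random instances. This suggests a question that seems not to have been raised: is the quadratic worst case a property of the polytope, or only of these formulations? We prove that it is only a property of the formulations.

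- If the capacities are integers at most $U$, where $U\ge1$, then $\operatorname{conv}(X)$ has an extended formulation with $O(n\log^2n\log 2U)$ variables, constraints and nonzero coefficients. Since $\operatorname{conv}(X)$ has dimension at least $n$, this is optimal up to logarithmic factors when $U$ is polynomial in $n$.
- For arbitrary real capacities, $O(n^{3/2})$ inequalities suffice. This bound does not count nonzero coefficients.
- On a path, (1)–(3) can be solved with $O(n\log n)$ arithmetic operations and comparisons.
- There are trees with $n$ edges, three leaves and integer capacities $O(n^{3/2})$ for which every extended formulation has $\Omega(n^{3/2})$ inequalities.

We first reduce the problem to a shortest path problem whose arcs come in large bundles. An algorithm can process a bundle by computing a lower envelope of lines, as in the fast lot-sizing algorithms of [FT91, WvHK92, AP93]. That computation branches on the objective, so it does not by itself give a small formulation. We therefore replace each bundle by a small linear system that works for all objectives.

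In these systems, distant parts of a matrix share their variables. The idea comes from work on polygons. Ben-Tal and Nemirovski [BN01] fold a regular polygon onto itself. Shitov [Shi14] and Kwan, Sauermann and Zhao [KSZ22] use the large slack between distant parts of a polygon to absorb the error caused by sharing; see also [BHKL26]. Our treatment of real data adapts the colouring and rescaling argument of [KSZ22] for polygons inscribed in a circle. The final passage from valid inequalities to the polytope is the duality argument of Martin [Mar91].

Section 2 constructs the linear systems. Section 3 describes extreme solutions, builds the network and derives the algorithm. Section 4 combines the two into formulations of $\operatorname{conv}(X)$. Section 5 proves the lower bound, and Section 6 lists some open questions.

**Notation.** For indices, $[k,l]=\{k,\dots,l\}$. We write $t^+=\max(t,0)$, and $\mathbf 1[\cdot]$ for the indicator of a condition. An extended formulation of a polytope is a linear system whose solution set projects onto it. The *total size* of a system is its number of variables, constraints and nonzero coefficients together.

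## 2 Building blocks: lines above points

Fix abscissas $t_1<\dots<t_K$. This section is about the $JK$ inequalities

$$M_{jk}:=F_j+m_jt_k+G_k\ge0,\qquad j\in[1,J],\ k\in[1,K], \tag{4}$$

in the variables $F,m,G$. They say that $J$ lines pass above $K$ points. We show that far fewer inequalities suffice when the slopes satisfy $m_1\le\dots\le m_J$. We assume $J,K\ge2$, since otherwise (4) is already small.

A matrix of the form $F_j+m_jt_k+G_k$ is called *ruled*. In a linear system it is always stored as a triple $(F,m,G)$. We view its rows as functions of the abscissa. A matrix is *split* if it is the sum of a nonnegative matrix with affine rows and a nonnegative matrix with identical rows. Split matrices form a convex cone.

**Observation 1** *A ruled matrix is split if and only if there is an affine function $\ell$ with*

$$F_j+m_jt\ge\ell(t)\quad (j\in[1,J],\ t\in\{t_1,t_K\}),\qquad \ell(t_k)+G_k\ge0\quad(k\in[1,K]).$$

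*Being split is therefore a linear condition of total size $O(J+K)$.*

Indeed, such an $\ell$ displays the two summands. Conversely, if $R$ is the common row of the second summand, then $R_k-G_k$ is affine in $t_k$ and can serve as $\ell$.

**Observation 2** *A nonnegative ruled matrix with concave rows is split.*

To see this, subtract from each row its chord. The chords and the remainders are nonnegative. The remainders coincide because any two rows differ by an affine function.

For $i\in[1,J-1]$ and $\kappa\in\{t_1,\dots,t_K\}$, the *corner matrix* $C^{i\kappa}$ is

$$C^{i\kappa}_{jk}=\mathbf 1[j>i]\,(t_k-\kappa)+(\kappa-t_k)^+=\begin{cases}(t_k-\kappa)^+&\text{if } j>i,\\(\kappa-t_k)^+&\text{if } j\le i.\end{cases} \tag{5}$$

It is ruled and nonnegative, and its rows are convex.

**Observation 3** *A submatrix of $C^{i\kappa}$ is split if its rows are all at most $i$ or all greater than $i$, or if its abscissas all lie on one side of $\kappa$.*

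Call a matrix *additive* if it equals $\alpha_j+\beta_k$ with $\alpha,\beta\ge0$.

**Lemma 1** *A nonnegative ruled matrix with nondecreasing slopes is the sum of an additive matrix and a nonnegative combination of corner matrices.*

*Proof.* On the real interval from $t_1$ to $t_K$, let $E(t)=\min_j(F_j+m_jt)$. Put $\beta_k=E(t_k)+G_k\ge0$. Lower line $j$ by an amount $\alpha_j\ge0$ until it touches $E$ at some point $z_j$, and call the new line $\ell_j$. We still have $E=\min_j\ell_j$. Lines of equal slope now coincide, and we give them the same $z_j$.

Let $\lambda_i=m_{i+1}-m_i$. The function $\ell_{i+1}-\ell_i$ is nonpositive at $z_{i+1}$ and nonnegative at $z_i$. Hence it equals $\lambda_i(t-\kappa_i)$ for some $\kappa_i$ with $z_{i+1}\le\kappa_i\le z_i$. In particular the $\kappa_i$ are nonincreasing.

In the sum $\ell_j(t)-\ell_1(t)=\sum_{i<j}\lambda_i(t-\kappa_i)$, the negative terms therefore precede the positive ones. Minimizing over $j$ gives $E(t)-\ell_1(t)=-\sum_i\lambda_i(\kappa_i-t)^+$, so that

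$$M_{jk}=\alpha_j+\beta_k+\sum_i\lambda_i\Big(\mathbf 1[j>i]\,(t_k-\kappa_i)+(\kappa_i-t_k)^+\Big).$$

Expression (5) is affine in $\kappa$ between two consecutive abscissas. Each bracket is thus a convex combination of two corner matrices. ■

A *certificate* is a homogeneous linear system in a ruled matrix $M$ and additional variables, such that

- every solution has $M\ge0$;
- the system is solvable whenever $M$ is additive or a corner matrix.

By Lemma 1, **a certificate can replace (4) in any system that forces the slopes to be nondecreasing.** In constructing one we may append rows and abscissas, treating their data as additional variables, because additive and corner matrices extend to the larger format.

We begin with equally spaced abscissas.

**Proposition 2** *If $J=K=N$ is a power of two and the abscissas are $0,\dots,N-1$, there is a certificate of total size $O(N\log N)$.*

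*Proof.* Index rows and columns from $0$. For $w\in\{1,2,4,\dots,N\}$, a *$w$-block* is a set $[rw,rw+w-1]\times[cw,cw+w-1]$ with $r,c\in\mathbb Z$. Two $w$-blocks are in the same *class* if they differ by an integer multiple of $(4w,4w)$. At most $8N/w$ classes of $w$-blocks have a member inside the $N\times N$ square.

For each such class $\Gamma$ introduce a ruled $w\times w$ matrix $M^\Gamma$. For $w=N$ this matrix is $M$ itself.

Take one of these classes $\Gamma$, consisting of $2w$-blocks, and fix one of the four quarter positions. The corresponding quarters of the members of $\Gamma$ form every second member of a class $\Gamma'$ of $w$-blocks. With $Q$ the corresponding quarter of $M^\Gamma$, we require

$$Q-M^{\Gamma'}\ \text{is split}. \tag{6}$$

We also require $M^\Gamma\ge0$ when $w=1$.

By Observation 1, each value of $w$ contributes total size $O(N)$. By induction on $w$, all matrices in a solution are nonnegative. If $M$ is additive, we obtain a solution by setting all other matrices to zero.

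Now let $M=C^{i\kappa}$. Extend it by (5) to a function $C$ on $\mathbb Z^2$, and use the coordinates $\xi=j-i-\frac12$ and $\eta=k-\kappa$. Then $C=|\eta|$ where $\xi\eta>0$, and $C=0$ elsewhere. Call a block *central* if its convex hull meets the line $\xi=\eta$. This property depends only on its class. Call a central block *near* if its convex hull also meets a coordinate axis. We use two facts.

(a) A central block that is not near lies in an open quadrant with $\xi\eta>0$. On it $C$ has identical rows.

(b) On a near $w$-block we have $|\xi|,|\eta|<2w$, and so $C<2w$. The other members of its class satisfy $|\xi|,|\eta|>2w$. They are not near, and $C>2w$ on them.

If $\Gamma$ is central, let $M^\Gamma$ be the entrywise minimum of $C$ over all members of $\Gamma$ in $\mathbb Z^2$. Otherwise let $M^\Gamma=0$. By (a) and (b), each $M^\Gamma$ either has identical rows or equals $C$ on a near block, so it is ruled. The $N\times N$ square is near, so its matrix is $M$, as required. It remains to check (6).

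Suppose first that $\Gamma'$ is not central, so that $M^{\Gamma'}=0$. Either $Q$ is nonnegative with identical rows, or it equals $C$ on a member of $\Gamma'$. The convex hull of that member misses the origin, so Observation 3 applies.

Suppose next that $\Gamma'$ is central. Then $\Gamma$ is central too, and $Q$ is the minimum of $C$ over every second member of $\Gamma'$. In particular $Q\ge M^{\Gamma'}$. If $\Gamma'$ has no near member, both matrices have identical rows. If its near member is among those defining $Q$, then $Q=M^{\Gamma'}$. In the remaining case, write entrywise

$$Q-M^{\Gamma'}=(Q-2w)+(2w-M^{\Gamma'}).$$

By (a) and (b), the first term is nonnegative with identical rows, and the second is nonnegative with concave rows. Both are split. ■

**Proposition 3** *If the abscissas are integers with $t_{k+1}-t_k\le U$, there is a certificate of total size $O((J+K)\log(J+K)\log2U)$.*

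*Proof.* For $e\in[0,\lfloor\log_2U\rfloor]$, let $\rho_e(k)$ count the indices $h<k$ for which bit $e$ of $t_{h+1}-t_h$ equals one. Each $\rho_e$ is nondecreasing with values in $[0,K-1]$, and $t_k-t_1=\sum_e2^e\rho_e(k)$.

Let $N$ be the least power of two with $N\ge\max(J,K)$. For each $e$ introduce a ruled matrix $M^e$ with rows $1,\dots,N$ and abscissas $0,\dots,N-1$, subject to the certificate of Proposition 2. Use the same slope variables for all $e$. Then

$$\widetilde M_{jk}=\sum_e2^eM^e_{j,\rho_e(k)}$$

is ruled with respect to $t_1,\dots,t_K$. Require that $M-\widetilde M$ be split.

Every solution has $M\ge\widetilde M\ge0$. For additive $M$, take all $M^e=0$. For $M=C^{i,t_h}$, take $M^e=C^{i,\rho_e(h)}$, with common slopes $\mathbf 1[j>i]$. For fixed $k$, the differences $\rho_e(k)-\rho_e(h)$ are all nonnegative or all nonpositive. Hence $\widetilde M=M$. ■

For real abscissas, different blocks are no longer translates of one another. They can still share variables after rescaling.

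**Lemma 4** *Let $I_1,I_2,\dots$ be finitely many closed intervals of positive length. Suppose that each $I_c$ is at distance at least $3|I_c|$ from all earlier ones, and let $z_c\in I_c$. Then there are $\lambda_c>0$ such that*

$$\lambda_c|t-z_c|\le\lambda_{d}|t-z_{d}|\qquad\text{for all } c,d \text{ and all } t\in I_c .$$

*Proof.* Set $\lambda_1=1$ and add the intervals in order. For a new interval $I_c$ of length $L$, let $\lambda_cL$ be the minimum of $\lambda_d|t-z_d|$ over $t\in I_c$ and $d<c$, attained at $(t^*,d^*)$. The required inequalities on $I_c$ follow at once.

Now let $t\in I_d$ with $d<c$. The numbers $P=|t^*-z_{d^*}|$ and $R=|t-z_c|$ are at least $3L$, so $P+R+L\le PR/L$. By induction,

$$\lambda_d|t-z_d|\le\lambda_{d^*}|t-z_{d^*}|\le\lambda_{d^*}(P+R+L)\le\lambda_{d^*}PR/L=\lambda_c|t-z_c|.\qquad■$$

**Proposition 5** *For arbitrary real abscissas, there is a certificate with $O((J+K)\sqrt J)$ inequalities.*

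*Proof.* Let $w=\lceil\sqrt J\rceil$, and pad $J$ and $K$ to multiples of $w$. Cut the rows and the columns into consecutive groups of $w$. Block $(r,c)$ consists of row group $r$ and column group $c$. Let $I_c$ be the real interval spanned by column group $c$.

Consider these disjoint intervals in order of nonincreasing length. At most three earlier intervals on each side of $I_c$ lie at distance less than $3|I_c|$. Greedy colouring therefore gives seven colour classes, each satisfying the hypothesis of Lemma 4. For each $h\in[1,w]$, apply the lemma within every colour, with $z_c$ the $h$-th abscissa of group $c$. Call the resulting weights $\lambda_{ch}$.

The *type* $\Gamma$ of block $(r,c)$ consists of the number $r-c$ and the colour of $c$. Introduce $\zeta_{\Gamma ih}\ge0$ for each type, each $i\in[1,w-1]$ and each $h\in[1,w]$. Let $C_c^{ih}$ be the $w\times w$ corner matrix on column group $c$ given by row $i$ and the $h$-th abscissa. For every block $(r,c)$, of type $\Gamma$, require

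$$M|_{(r,c)}-\sum_{i,h}\zeta_{\Gamma ih}\lambda_{ch}C_c^{ih}\ \text{ is split}. \tag{7}$$

There are $O((J+K)/w)$ types and $JK/w^2$ blocks. This gives $O((J+K)w+JK/w)$ inequalities, and they imply $M\ge0$.

If $M$ is additive, or a corner matrix whose row index is a multiple of $w$, take $\zeta=0$. Any other corner matrix restricts to some $C_{c_0}^{ih}$ on a block $(r_0,c_0)$, of type $\Gamma_0$, and has $\kappa$ equal to the $h$-th abscissa of group $c_0$. Set $\zeta_{\Gamma_0ih}=1/\lambda_{c_0h}$, and all other $\zeta$ to zero.

The matrix in (7) then vanishes on block $(r_0,c_0)$. It is split on blocks of other types by Observation 3. On another block $(r,c)$ of type $\Gamma_0$ we have $r-r_0=c-c_0\ne0$. Every row of $M$ there equals $|t-\kappa|$, which is affine on $I_c$. The subtracted matrix has convex rows, and by Lemma 4 its entries are at most $|t-\kappa|$. Observation 2 completes the proof. ■

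## 3 Extreme solutions and a shortest path algorithm

We return to the set $X$. Define *heights* by

$$c_0=0,\qquad c_{k+1}=c_k+(-1)^ka_k,\qquad u_i=c_i+(-1)^ix_i\quad(i\in[0,n]),$$

and put $\delta=c_n$. The slack of node $k$ becomes

$$s_k=a_k-x_k-x_{k+1}=(-1)^k(u_{k+1}-u_k).$$

The bounds $0\le x_i\le b_i$ place $u_i$ in an interval $W_i$, one of whose endpoints is $c_i$. The interval $T_k$ between $c_k$ and $c_{k+1}$ has length $a_k$ and contains $W_k$ and $W_{k+1}$.

A *profile* is a vector $u\in W_0\times\dots\times W_n$ with all $s_k\ge0$. It can be pictured as a walk that crosses edge $i$ at height $u_i$, may go up at even nodes, and may go down at odd nodes. We call this the *direction* of the node. A profile is *closed* if $u_n=u_0+\delta$. Closed profiles correspond exactly to feasible flows $x$.

**Example 1** *The running instance of [VV10] has six edges and $a=(5,8,6,5,7,6,3)$. Padding to $n=8$ with $a_7=b_7=b_8=0$ gives $c=(0,5,-3,3,-2,5,-1,2,2)$. The flow $(5,3,3,2,5,1)$ has profile $(0,0,0,0,0,0,0,2,2)$. Its only change of height occurs at node $6$, which has slack $2$.*

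The slacks and $x_n$ determine $x$. Every linear inequality in $(x,y)$ can therefore be written as

$$\sum_{k=0}^{n-1}q_ks_k+\theta x_n-\sum_{i=1}^nf_i(1-y_i)\ge z. \tag{8}$$

Assume $f\ge0$. For a given flow, the least value of the left-hand side over feasible $y$ is

$$\operatorname{cost}(u)=\sum_{k=0}^{n-1}q_k(-1)^k(u_{k+1}-u_k)-\sum_{i=1}^nr_i(u_i), \tag{9}$$

where $r_i(t)=f_i\mathbf 1[t=c_i]$ for $i<n$, and $r_n(t)=f_n\mathbf 1[t=c_n]-\theta(t-c_n)$. We use (9) for all profiles, closed or not. The prices $q_k$ may have either sign.

Let $E$ be the set of endpoints of $W_0,\dots,W_n$, and let $H=W_0\cap(E\cup(E-\delta))$. The *anchors* are the following $O(n)$ pairs:

- $(i,t)$, where $0<i<n$ and $t$ is an endpoint of $W_i$;
- $(0,t)$ and $(n,t+\delta)$, where $t\in H$.

A profile is *regular* if it starts and ends at anchors and changes height at most once between any two consecutive anchors that it visits. The next lemma is the regeneration-interval property of [VV10], extended to the present setting.

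**Lemma 6** *If $f\ge0$, some closed profile of minimum cost is regular.*

*Proof.* Minimize the left-hand side of (8) over $X$, choosing $x$ to be a vertex of the polytope obtained by fixing $y$. Consider a maximal stretch of edges of the cycle joined by nodes of zero slack. Some edge of it has $x_i\in\{0,b_i\}$. Otherwise a small alternating perturbation along the stretch would be feasible with either sign, since $n$ is even.

Thus every stretch contains an edge $i$ with $u_i$ an endpoint of $W_i$. For the stretch containing edge $n$, this gives $u_0\in H$. For a stretch between two successive changes of height, it gives an anchor between these changes. ■

A move between consecutive anchors is specified by three objects: the two anchors and the node where the height changes. We now organize these moves into bundles.

Halve $[0,n-1]$ recursively to obtain a balanced binary tree of intervals of nodes. The *band* of a tree interval $D=[d,d']$ is

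$$B_D=W_{d+1}\cap\dots\cap W_{d'}\quad\text{if }d<d',\qquad B_D=T_d\quad\text{if }d=d'.$$

A walk at a height in $B_D$ can cross all edges inside $D$. The band of a child contains that of its parent.

Each $D$ with a nonempty band has one or two *zones*, which are closed intervals of heights attached to $D$. If $D$ is the root or its parent has an empty band, its only zone is $B_D$. Otherwise, with $D'$ the parent, one zone runs from $\min B_D$ to $\min B_{D'}$ and the other from $\max B_{D'}$ to $\max B_D$. A zone may be a single point.

We say that the zones of $D$ lie *over* the nodes of $D$. Since the bands are nested, the $O(\log n)$ zones over a node can be listed from bottom to top so that each ends where the next begins.

The *right reach* of an anchor $(j,t)$ with $j<n$ is the interval of nodes $k\ge j$ such that $t\in W_j\cap\dots\cap W_k$. The *left reach* of an anchor $(l,t)$ with $l>0$ is the interval of nodes $k<l$ such that $t\in W_{k+1}\cap\dots\cap W_l$.

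**Lemma 7** *If $D$ is a maximal tree interval contained in a reach of an anchor of height $t$, then $t$ lies in a zone of $D$.*

*Proof.* Consider the right reach $[j,R]$ of $(j,t)$; left reaches are symmetric. We have $t\in B_D$. It suffices to show that $t$ is not interior to the band of the parent $D'$, if there is one.

Since $D'$ is not contained in the reach, it contains both $j-1$ and $j$, or both $R$ and $R+1$. In the first case $0<j<n$, so $t$ is an endpoint of $W_j\supseteq B_{D'}$. In the second case $t\notin W_{R+1}\supseteq B_{D'}$. ■

For each such $D$, assign the anchor to one zone of $D$ containing its height. It is an *entry* of that zone in the case of a right reach, and an *exit* in the case of a left reach. A reach contains at most two maximal tree intervals of each depth. This gives the following count.

**Observation 4** *At each depth of the tree, the sum over all zones of $|D|$, the number of entries and the number of exits is $O(n)$.*

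We define a network $\mathcal N$. Its vertices are the anchors and the *ports* $\langle k,t\rangle$, where $t$ is an endpoint of a zone over node $k$.

Fix a zone of $D$ and a parity, and suppose that the set $D^*$ of nodes of $D$ with this parity is nonempty. Let $\sigma$ and $\tau$ be the first and last heights of the zone in the direction of these nodes. For $k\in D^*$ put

$$\mu_k=\min\{q_h:h\in D^*,\,h\le k\},\qquad\nu_k=\min\{q_h:h\in D^*,\,h\ge k\}, \tag{10}$$

and let $\nu_*$ stand for $\nu_{\min D^*}$. For all $k\in D^*$, entries $(j,t)$ and exits $(l,t')$, the network has these arcs:

- **(A1)** $\langle k,\sigma\rangle\to\langle k,\tau\rangle$, of length $q_k|\tau-\sigma|$, if $\sigma\ne\tau$;
- **(A2)** $(j,t)\to\langle k,\tau\rangle$, of length $\mu_k|\tau-t|$;
- **(A3)** $\langle k,\sigma\rangle\to(l,t')$, of length $\nu_k|t'-\sigma|-r_l(t')$;
- **(A4)** $(j,t)\to(l,t')$, of length $\nu_*|t'-t|-r_l(t')$, if $|t-\sigma|\le|t'-\sigma|$.

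In addition, each anchor is the tail of at most one horizontal arc:

- **(A5)** $(j,t)\to(l,t)$, of length $-r_l(t)$, where $(l,t)$ is the next anchor of height $t$, provided that $t\in W_j\cap\dots\cap W_l$.

Give anchor $(i,t)$ the position $i$ and port $\langle k,t\rangle$ the position $k+\frac12$. Arcs (A1) follow the direction of their node, and all other arcs increase the position. Hence $\mathcal N$ is acyclic.

**Proposition 8** *Let $f\ge0$.*

*(i) For every path of $\mathcal N$ from $(0,t)$ to $(n,t')$, there is a profile with $u_0=t$ and $u_n=t'$ whose cost is at most the length of the path.*

*(ii) For every regular profile $u$, there is a path from $(0,u_0)$ to $(n,u_n)$ of length at most $\operatorname{cost}(u)$. This remains true if (10) is replaced by any values with $\mu_k,\nu_k,\nu_*\le q_k$ for all $k\in D^*$.*

*Proof.* (i) We turn each arc into a piece of a walk. This is immediate for (A1) and (A5).

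For (A2), let $h\le k$ attain $\mu_k$. Stay at height $t$ until node $h$, which lies in the right reach of the entry. Move to $\tau$ there, and continue to node $k$ at height $\tau\in B_D$.

For (A3), let $h\ge k$ attain $\nu_k$. Stay at height $\sigma\in B_D$ until node $h$, and move to $t'$ there. Since $h$ lies in the left reach of the exit, we can continue to edge $l$ at that height.

For (A4), change height at a node attaining $\nu_*$. This node lies in both reaches.

Together the pieces form a profile. Its cost is the length of the path minus the terms $r_i(u_i)$ of the edges crossed inside the pieces. These edges have $i<n$, so the terms are nonnegative.

(ii) The terms $r_i(u_i)$ vanish away from anchors, so it suffices to treat two consecutive anchors $(j,t)$ and $(l,t')$ of the profile. If $t=t'$, use (A5).

Otherwise the height changes at a single node $k$, and this piece costs $q_k|t'-t|-r_l(t')$. Node $k$ lies in both reaches. Hence $(j,t)$ is an entry of a zone $Z$ over $k$, and $(l,t')$ is an exit of a zone $Z'$ over $k$.

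If $Z=Z'$, use (A4). If not, $Z$ precedes $Z'$ in the direction of $k$, because $t$ strictly precedes $t'$. Use (A2) in $Z$, then (A1) through the zones in between, and (A3) in $Z'$. In both cases the changes of height add up to $|t'-t|$, and each is charged at a rate of at most $q_k$. ■

**Proposition 9** *If $b_n=0$, then (1)–(3) can be solved with $O(n\log n)$ arithmetic operations and comparisons.*

*Proof.* An edge with $f_i<0$ is always opened and can be treated as if $f_i=0$. Set $\theta=q_0=0$ and $q_i=p_i-q_{i-1}$ for $i\in[1,n-1]$. As $x_0=x_n=0$, the objective (1) is a constant minus the left-hand side of (8). Every profile is now closed. By Lemma 6 and Proposition 8, a shortest path from $(0,0)$ to $(n,\delta)$ yields an optimal solution.

The reaches are found in $O(n\log n)$ time by bisection, using range minimum and maximum tables for the endpoints of the $W_i$. Treating the anchors in order of height produces sorted lists of entries and exits.

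We compute the distances $g$ from $(0,0)$ in order of position, ignoring unreachable vertices. When we reach the first node of $D$, the distances of all its entries are known. Relaxing the arcs (A2) of a zone means evaluating the lower envelope of the lines $\mu\mapsto g(j,t)+\mu|\tau-t|$ at the points $\mu_k$. Both the slopes and the points are sorted, so the usual stack scan takes linear time. The arcs (A4) only need a running minimum of $g(j,t)-\nu_*|t-\sigma|$.

After the last node of $D$, the arcs (A3) are relaxed by another envelope, with sorted slopes $\nu_k$ and sorted points $|t'-\sigma|$. The $O(n\log n)$ arcs (A1) and (A5) are relaxed one at a time. Observation 4 gives the bound. ■

## 4 Linear programming formulations

We first describe the valid inequalities of $X$. Regard $q,\theta,f,z$ as variables. For every zone and parity, replace the numbers (10) by variables satisfying

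$$\mu_k\le q_k,\quad\nu_k\le q_k,\quad\mu\text{ nonincreasing and }\nu\text{ nondecreasing on }D^*. \tag{11}$$

All arc lengths are linear in these variables. Introduce a potential $g$ on the vertices of $\mathcal N$, and require

$$g(v')\le g(v)+\operatorname{length}(v\to v')\qquad\text{for every arc }v\to v', \tag{12}$$

$$g(n,t+\delta)-g(0,t)\ge z\quad(t\in H),\qquad f\ge0. \tag{13}$$

**Proposition 10** *A vector $(q,\theta,f,z)$ extends to a solution of (11)–(13) if and only if $f\ge0$ and (8) is valid for $X$.*

*Proof.* Given a solution, (11) implies $\mu_k,\nu_k,\nu_*\le q_k$. By Proposition 8(ii), (12) and (13), every regular closed profile then costs at least $z$. Validity follows from Lemma 6.

Conversely, let (8) be valid with $f\ge0$, and choose $\mu,\nu$ by (10). For each $t\in H$ add a return arc $(n,t+\delta)\to(0,t)$ of length $-z$. The required potential exists if the enlarged network has no negative cycle.

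Since $\mathcal N$ is acyclic, a cycle consists of some number $\rho\ge1$ of return arcs and $\rho$ paths of $\mathcal N$. Proposition 8(i) turns the paths into profiles $u^1,\dots,u^\rho$. These need not be closed, but the multiset of their final heights is the multiset of their initial heights shifted by $\delta$.

Let $\bar u^h_i$ be the $h$-th smallest of $u^1_i,\dots,u^\rho_i$. A componentwise inequality between two vectors survives when both are sorted. Hence each $\bar u^h$ is a profile, and it is closed by the relation between the two multisets. The cost (9) is a sum of functions of single coordinates, so sorting preserves the total cost. The length of the cycle is thus at least

$$\sum_{h=1}^\rho\operatorname{cost}(u^h)-\rho z=\sum_{h=1}^\rho\big(\operatorname{cost}(\bar u^h)-z\big)\ge0.\qquad■$$

We can now prove the main result.

**Proposition 11** *Let $X$ be given by (2)–(3), with $n$ even.*

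*(i) If all capacities are integers at most $U$, then $\operatorname{conv}(X)$ has an extended formulation of total size $O(n\log^2n\log2U)$.*

*(ii) For arbitrary nonnegative real capacities, $\operatorname{conv}(X)$ has an extended formulation with $O(n^{3/2})$ inequalities.*

*Proof.* We first shrink (11)–(13) without changing its projection onto $(q,\theta,f,z)$. Constraints (11), (13) and those of the arcs (A1) and (A5) have total size $O(n\log n)$. For the other arcs, fix a zone and a parity.

The constraints of (A4) say that

$$g(l,t')+r_l(t')-\nu_*|t'-\sigma|\ \le\ g(j,t)-\nu_*|t-\sigma|\qquad\text{whenever }|t-\sigma|\le|t'-\sigma|.$$

Introduce one variable for each height of an entry or exit, and require these variables to be nonincreasing with the distance from $\sigma$. Bound each of them below by the left-hand sides at its height, and above by the right-hand sides at its height. This equivalent system is linear in the number of entries and exits.

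The constraints of (A2) and (A3) are

$$-g\langle k,\tau\rangle+\mu_k|\tau-t|+g(j,t)\ge0,$$

$$g\langle k,\sigma\rangle+\nu_k|t'-\sigma|+\big(-g(l,t')-r_l(t')\big)\ge0.$$

In each family, replace the last terms of all anchors of a given height by one new variable bounded above by each of them. Both families now have the form (4), with rows indexed by $D^*$ and distinct abscissas $|\tau-t|$ or $|t'-\sigma|$. By (11) their slopes are nondecreasing, once the rows of the first family are reversed. We may therefore replace both by certificates.

In case (i) the abscissas are integers. Their gaps are at most $U$, because every zone lies in some $T_k$. By Proposition 3 and Observation 4, each of the $O(\log n)$ depths contributes total size $O(n\log n\log2U)$.

In case (ii), a family at depth $d$ has at most $\lceil n/2^d\rceil$ rows. By Proposition 5 and Observation 4, this depth contributes $O(n\sqrt{\lceil n/2^d\rceil})$ inequalities. The sum over all depths is $O(n^{3/2})$.

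Write the resulting homogeneous system as $P\omega+P'\omega'\ge0$, where $\omega=(q,\theta,f,z)$ and $\omega'$ collects the other variables. Raising any $y_i$ to one preserves membership in $X$. Consequently $(x,y)\in\operatorname{conv}(X)$ if and only if $y\le\mathbf 1$ and $(x,y)$ satisfies all valid inequalities (8) with $f\ge0$.

By Proposition 10, the last condition says that the linear function $\omega\mapsto(s(x),x_n,y-\mathbf 1,-1)\,\omega$ is nonnegative on the solutions of the system. By Farkas' lemma, $\operatorname{conv}(X)$ is therefore the projection of

$$y\le\mathbf 1,\qquad\pi\ge0,\qquad\pi P=(s(x),\,x_n,\,y-\mathbf 1,\,-1),\qquad\pi P'=0. \tag{14}$$

This formulation has one variable $\pi_h\ge0$ for each inequality of the system, and one equation for each of its variables. Apart from $O(n)$ further coefficients, its equations have the transposed matrix. Both bounds follow. ■

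## 5 Trees with three leaves

On a general graph, (2) bounds the sum of the flows at each node. In this section the capacity of an edge is the smaller capacity of its two ends. We show that Proposition 11(i) fails once a single node of degree three is allowed.

We use the rectangle covering bound of Yannakakis [Yan91]. Suppose that a polytope has an extended formulation with $r$ inequalities. Then so do its faces and their affine images. Moreover, for any list of valid inequalities and any list of points of the polytope, the pairs with positive slack form a union of at most $r+1$ Cartesian products, called *rectangles*.

The encoding of triangles by sums below is familiar from reductions to 3SUM, as in [JV16]. Testing triangles against random colourings goes back to Razborov's monotone circuit bounds [Raz85].

**Proposition 12** *For every integer $N\ge2$ there is an instance of FCT on a tree with three leaves, $n=6N^2-3$ edges and integer capacities at most $8N^3$, whose convex hull has no extended formulation with fewer than $N^3/4-1$ inequalities.*

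*Proof.* We first build a leg that selects a value from a given list $0=v_1<\dots<v_m<\Lambda$. Number its edges $1,\dots,2m-1$, starting from the centre of the tree. For $j<m$, give capacity $\Lambda-v_j$ to the node between edges $2j-1$ and $2j$, and capacity $\Lambda-v_{j+1}$ to the node between edges $2j$ and $2j+1$. The leaf has capacity $\Lambda$.

Pass to the face on which the nodes of the second kind have zero slack and $y_{2m-1}=0$. With $w_j=v_j+x_{2j-1}$, we then have $x_{2j}=\Lambda-w_{j+1}$, and the nodes of the first kind impose $w_j\le w_{j+1}$. For a feasible solution on this face, let $h$ be the first index with $y_{2h-1}=0$. Then

$$x_1=w_1\le w_h=v_h\le\sum_{j<m}(v_{j+1}-v_j)\,y_{2j-1}.$$

Pass to the smaller face on which the two ends of this chain are equal. There $x_1=v_h$ and $y_{2j-1}=\mathbf 1[j<h]$, so the unit vector indicating $h$ is an affine function of $y$. Within the leg every $h$ is possible, by taking $w_j=\max(v_j,v_h)$.

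Let $B=2N$ and $\Lambda=B^3$. Use three legs with $m=N^2$, whose lists consist of the numbers

$$\alpha+B(N-1-\beta),\qquad B\beta'+B^2(N-1-\gamma),\qquad B^2\gamma'+(N-1-\alpha'),$$

where all six parameters range over $[0,N-1]$. Give the centre capacity $(N-1)(1+B+B^2)$, and pass to the face on which its slack is zero. No carries occur when the three numbers are added in base $B$. Zero slack therefore means $\alpha=\alpha'$, $\beta=\beta'$ and $\gamma=\gamma'$. The three unit vectors thus map the face onto the convex hull $\Delta$ of the edge incidence vectors of the $N^3$ triangles of $K_{N,N,N}$.

For each two-colouring of the vertices of $K_{N,N,N}$, the sum of the variables of the bichromatic edges is at most $2$ on $\Delta$. A triangle has positive slack exactly when it is monochromatic. Give each pair of a colouring and a triangle the weight $2^{-3N}$. The pairs with positive slack have total weight $N^3/4$.

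Consider a rectangle of such pairs whose triangles touch $v$ vertices. It has at most $(v/3)^3$ triangles. Their union has at most $v/3$ connected components, and each colouring of the rectangle is constant on every component. These colourings form a fraction at most $4^{-v/3}$ of all colourings. The rectangle therefore has weight at most $(v/3)^34^{-v/3}\le1$, and at least $N^3/4$ rectangles are needed. ■

## 6 Conclusion

On paths and even cycles, an exact formulation of FCT does not need a variable for every edge and every value of its flow. For polynomially bounded integer capacities, the minimum size is linear up to logarithmic factors, whereas one node of degree three can raise it to $\Omega(n^{3/2})$. For arbitrary real capacities on paths and even cycles, $O(n^{3/2})$ inequalities suffice.

These are asymptotic results, and we have run no computational experiments. When each flow has few candidate values, as in the random instances of [VV10], the formulation given there is already of linear size and is simpler than ours.

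Three questions remain open. The first is whether the factor $\log2U$ can be removed, or whether some real capacities on a path force $n^{1+\varepsilon}$ inequalities for a fixed $\varepsilon>0$. A near-linear certificate for arbitrary abscissas would remove it. The second is whether the running time of Proposition 9 extends to even cycles. The third is the exact exponent for trees with three leaves.
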